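# Learning Low-Threshold Linear Classifiers under Any Monotone Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** For non-negative linear classifiers of $\ell_1$-norm at most $k$, a threshold $\theta$ lowers the cost of learning from order $k^2$ to order $\theta k$. We ask which other norms benefit from a low threshold, and by how much. For every monotone norm, we show that one deterministic quantity governs both the minimax regret and the minimax excess hinge loss of proper learners, up to the square root of the logarithm of an effective dimension. Empirical risk minimization attains this rate up to logarithmic factors. For the $\ell_p$-norm with $1<p\le2$ in high dimension, the sample complexity is $\Theta\big(k^p\theta^{2-p}/((p-1)\epsilon^2)\big)$ with universal constants, and a linear-time update attains it. We also show that under any monotone norm, the number of rounds needed online is at most quadratic in the number of examples needed in batch, and that the quadratic gap occurs.

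**Keywords:** linear classifiers, Winnow, monotone norms, online learning, empirical risk minimization

## 1. Introduction

We study non-negative linear classifiers with a fixed threshold, whose weights are bounded in an arbitrary *monotone* norm. This is a norm on $\mathbb R^d$ such that $\|u\|\le\|v\|$ whenever $|u|\le|v|$ coordinatewise. With $\|\cdot\|_*$ denoting the dual norm, the predictors are

$$x\mapsto\langle w,x\rangle-\theta,\qquad w\in W=\{w\in\mathbb R^d_+:\|w\|\le k\},\qquad x\in X=\{x\in\mathbb R^d_+:\|x\|_*\le1\}.$$

For the $\ell_1$-norm this is the class $\mathcal H_{k,\theta}$ of Sabato, Shalev-Shwartz, Srebro, Hsu and Zhang (2015), which contains monotone disjunctions and $r$-of-$k$ formulas. Extending the Winnow bound of Littlestone (1988), they showed that its sample complexity under the hinge loss is $\theta k/\epsilon^2$ up to logarithmic factors. Bounds that ignore the threshold give only $k^2/\epsilon^2$.

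Their analysis uses multiplicative updates and the geometry of the simplex, so the saving might be peculiar to $\ell_1$. It is certainly not universal. Under the Euclidean norm, about $k^2$ standard basis vectors are shattered already at threshold $\frac12$. What property of a norm makes a low threshold useful? What replaces $\theta k$ and $\log d$? And do online and batch learning always benefit equally, as they do for $\ell_1$?

Our answers are as follows.

- For every monotone norm, the minimax regret and the statistical rate both lie between $\Gamma_T$ and $\sqrt q\,\Gamma_T$, up to constants (Theorem 2, Section 2). Here $\Gamma_T$ is a deterministic quantity that generalizes $\sqrt{\theta kT}$, and $q$ generalizes $\log d$ but can stay bounded as $d$ grows. The upper bound comes from a new regularizer (Section 3). Empirical risk minimization (ERM) matches it up to logarithmic factors (Theorem 12, Section 4).

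- There is a dichotomy (Corollary 5, Section 2). If, for some $s$, the coordinatewise maximum of $s$ instances has norm bounded by a number smaller than $\sqrt s$, then a low threshold reduces the exponent of $k$ below $2$. Otherwise no threshold does.

- For $\ell_p$ with $1<p\le2$, the optimal dimension-free mistake bound is $\Theta(k^p\theta^{2-p}/(p-1))$, and the sample complexity is this quantity divided by $\epsilon^2$ (Theorems 8 and 14). This interpolates between the bounds of Winnow and the Perceptron. It improves on the bound $k^2/(p-1)$ of the $p$-norm algorithm by a factor of $(k/\theta)^{2-p}$.

- If $m$ examples suffice for excess loss $\epsilon$, then $4m^2$ online rounds suffice for average regret $O(\epsilon)$, in any dimension. We construct norms for which the square is necessary (Theorems 15 and 17, Section 5). They also show that the factor $\sqrt q$ cannot be reduced.

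The lower bound for general norms concerns proper learners, while the one for $\ell_p$ holds for all learners. The $\ell_p$ algorithm takes time $O(d)$ per round. We do not claim that the general regularizer is efficiently computable.

### 1.1 Related Prior Work

The closest work is Sabato et al. (2015). We borrow three devices from it: the self-bounding argument for the hinge loss, localization to weights with a small mean score, and the construction of covers from an online algorithm, which goes back to Zhang (2002).

For $\ell_p$-norms, bounds of order $k^2/(p-1)$ are due to Grove et al. (2001), Gentile (2003) and Kakade et al. (2009). For general norms, Srebro et al. (2011) obtain near-optimal regularizers from the martingale construction of Pisier (1975). Ashlagi et al. (2026) and Ivanov et al. (2026) study the VC dimension of margin classifiers in Banach spaces. These general-purpose bounds do not exploit a low threshold. Molinaro (2017) uses non-negativity on $\ell_p$ balls to obtain regret bounds with a multiplicative slack for linear rewards.

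The vector $(\sum_i x_i^2)^{1/2}$, on which $\Gamma_T$ is based, is the square function of Banach lattice theory (Lindenstrauss and Tzafriri, 1979, Sections 1.d and 1.f). It also appears in the analysis of diagonal AdaGrad (Duchi et al., 2011; Levy and Duchi, 2019). Our Lemma 9 is a version, with universal constants, of the classical fact that an upper estimate for disjoint vectors implies lattice convexity. That theory also shows that a lattice of non-trivial type has non-trivial martingale type, which fails for general norms (James, 1978). Theorem 15 is a quantitative counterpart that accounts for the threshold. We do not know of an earlier example like that of Theorem 17.

## 2. Notations and Definitions

Products, quotients, powers, absolute values, maxima ($\vee$) and inequalities of vectors are coordinatewise, and $x[j]$ is the $j$'th coordinate of $x$. The letters $c,C$ stand for positive universal constants, and $\sigma_1,\sigma_2,\ldots$ are independent uniform signs.

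Let $r=\theta+\frac12$. We assume throughout that $\theta\ge\frac12$ and $k\ge4r$. We use the Winnow loss of Sabato et al. (2015), $\ell(x,y,w)=[\frac12-y(\langle w,x\rangle-\theta)]_+$. Thus

$$\ell(x,1,w)=[r-\langle w,x\rangle]_+,\qquad \ell(x,-1,w)=[\langle w,x\rangle-r+1]_+ .$$

The zero weight vector has loss at most $r$ on every example. Given a distribution over $X\times\{\pm1\}$ and a sample from it, $\ell(w)$ and $\hat\ell(w)$ are the expected and empirical losses.

Let $\mathrm{Reg}_T$ be the minimax regret against $W$ over $T$ rounds, for learners that choose $w_t\in W$ before seeing $(x_t,y_t)$. Let $\mathrm{Exc}_m$ be the minimax value of $\mathbb E\,\ell(\hat w)-\min_W\ell$, for learners that map $m$ i.i.d. examples to some $\hat w\in W$. Averaging the online iterates gives $T\cdot\mathrm{Exc}_T\le\mathrm{Reg}_T$ (Shalev-Shwartz, 2012, Chapter 5).

### 2.1 Two Complexity Measures

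The first measure is a square function localized at the threshold:

$$\Gamma_n=\max\Big\{\Big\langle w,\Big(\sum_{i=1}^n x_i^2\Big)^{1/2}\Big\rangle\;:\;w\in W,\ x_1,\dots,x_n\in X,\ \sum_{i=1}^n\langle w,x_i\rangle\le rn\Big\}.$$

**Lemma 1.** *The following hold.*

*(a) $r\sqrt n\le\Gamma_n\le rn$.*

*(b) If $n\le T$, then $\Gamma_n\le\sqrt{2n/T}\;\Gamma_T$.*

*(c) For every $w\in W$ and every finite list of instances $x_i\in X$,*
$$\Big\langle w,\Big(\sum_i x_i^2\Big)^{1/2}\Big\rangle\le\Gamma_n+\frac{\Gamma_n}{n}\sum_i\Big(1+\frac{\langle w,x_i\rangle}{r}\Big).$$

**Proof.** For the lower bound in (a), repeat an instance with $\langle w,x\rangle=r$. For the upper bound, use $(\sum x_i^2)^{1/2}\le\sum x_i$.

For (b), repeat each instance $\lfloor T/n\rfloor\ge T/(2n)$ times and pad with zeros.

For (c), scaling $w$ down shows that a group of at most $n$ instances has value at most $\Gamma_n(1+\sum\langle w,x_i\rangle/(rn))$, where the sum is over the group. Split a list of length $n'$ into at most $1+n'/n$ such groups, and use subadditivity of the square root. ∎

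The second measure is the *effective dimension* $d_{\rm eff}$. It is the least positive integer $n$ such that

$$\|w_1\vee\dots\vee w_n\|\le n/4\quad\text{for all } w_1,\dots,w_n\ge0\text{ of norm at most }1. \tag{1}$$

A maximum of vectors can be written as a sum $\sum_l u_l$ of disjointly supported vectors with $0\le u_l\le w_l$. At most $d$ of these are non-zero, so $d_{\rm eff}\le4d$. Averaging the sum over subsets of size $d_{\rm eff}$ shows that (1) holds for all $n\ge d_{\rm eff}$. For $\ell_1$ we have $d_{\rm eff}=4d$. For $\ell_p$ with $p>1$ we have $d_{\rm eff}\le\lceil4^{p/(p-1)}\rceil$ in every dimension. Set

$$Q=\max\{d_{\rm eff},\lceil4k/r\rceil\},\qquad q=\log_2Q,\qquad q'=q/(q-1).$$

Our main result is the following. Its last inequality is proved in Section 3 and its first in Section 5.1.

**Theorem 2.** *For every monotone norm and every $T\ge1$,*
$$c\,\Gamma_T\;\le\;T\cdot\mathrm{Exc}_T\;\le\;\mathrm{Reg}_T\;\le\;C\sqrt q\;\Gamma_T .$$

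For $\ell_1$, Cauchy–Schwarz gives $\Gamma_T\le\sqrt{rkT}$. So for $k\le d$ we recover the regret bound $O(\sqrt{\theta k\log(d)\,T})$ of Sabato et al. (2015).

### 2.2 Probability Tools

We use Khintchine's inequality, $\mathbb E|\sum_i\sigma_ia_i|\ge(\frac12\sum_ia_i^2)^{1/2}$ (Szarek, 1976). We also use

$$\tfrac12\big((1+\tau)^p+(1-\tau)^p\big)\ge1+\tfrac12p(p-1)\tau^2\qquad(1\le p\le2,\ 0\le\tau\le1), \tag{2}$$

which holds because the even coefficients of the binomial series are non-negative. The next fact bounds a moment by expected maxima.

**Proposition 3.** *Let $K\ge4$ be an integer and let $1/s=1-1/\log_2K$. Let $Z\ge0$ take finitely many values, and let $Z_1,Z_2,\dots$ be independent copies of $Z$. Then*
$$(\mathbb EZ^{s})^{1/s}\le4\sum_{i\ge0}(2/K)^i\,\mathbb E\max\{Z_1,\dots,Z_{K^i}\}.$$

**Proof.** Write $Z$ as a positive combination of the indicators of its upper level sets. The right side is additive over this decomposition and the left side is subadditive. We may therefore assume that $Z$ is an indicator with mean $t>0$.

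Choose $i$ with $K^i\le1/t<K^{i+1}$. The $i$'th expected maximum is $1-(1-t)^{K^i}\ge K^it/2$. Hence the right side is at least $2^{i+1}t=(K^{i+1})^{1-1/s}\,t\ge t^{1/s}$. ∎

### 2.3 When a Low Threshold Helps

Up to a logarithmic factor, $\Gamma_n$ depends on the norm only through the size of a union of instances. Define

$$\nu(s)=\max_{x_1,\dots,x_s\in X}\|x_1\vee\dots\vee x_s\|_*,\qquad G(s)=\frac{\min\{rs,\;k\,\nu(s)\}}{\sqrt s}.$$

**Theorem 4.** *For every $n$,*
$$\frac1{\sqrt2}\max_{s\le n}G(s)\;\le\;\frac{\Gamma_n}{\sqrt n}\;\le\;20\sum_{i\ge0:\ 4^i\le n}G(4^i).$$

**Proof.** The maximum defining $\nu(s)$ is attained by disjointly supported instances, and their square function equals their sum. Some $w\in W$ has inner product $\min\{rs,k\nu(s)\}$ with this sum. So $\Gamma_s\ge\sqrt s\,G(s)$, and Lemma 1(b) gives the lower bound.

Now let $w,x_1,\dots,x_n$ attain $\Gamma_n$. Let $M_i$ be the maximum of $4^i$ instances drawn independently and uniformly from the list. Proposition 3 with $K=4$, applied in each coordinate, gives
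$$\Gamma_n/\sqrt n\le4\sum_{i\ge0}2^{-i}\,\mathbb E\langle w,M_i\rangle .$$
A maximum is at most a sum, so $\mathbb E\langle w,M_i\rangle\le\min\{r4^i,k\nu(4^i)\}$. The $i$'th term of the sum is thus at most $G(4^i)$.

Let $s$ be the largest power of $4$ that is at most $n$. For every $i$,
$$\langle w,M_i\rangle\le\min\{rn,k\nu(n)\}\le4\sqrt s\,G(s).$$
So the terms with $4^i>n$ add up to at most $4G(s)$. ∎

**Corollary 5.** *Consider any family of monotone norms, of any dimensions, and let $\bar\nu(s)$ be the supremum of $\nu(s)$ over the family.*

*(i) If $\bar\nu(s)<\sqrt s$ for some $s$, then there are $p<2$ and $A$ such that $\Gamma_n\le A\sqrt{k^pr^{2-p}n}$ for all norms in the family and all $k,r,n$.*

*(ii) Otherwise, for all $k,r,n$, the supremum of $\Gamma_n$ over the family is at least $\min\{rn,k\sqrt n\}$.*

**Proof.** The function $\bar\nu$ is non-decreasing, and grouping instances shows that $\bar\nu(st)\le\bar\nu(s)\bar\nu(t)$. In case (i) it follows that $\bar\nu(s)\le A_0s^\beta$ for some $A_0$ and some $\beta\in[0,\frac12)$. Then $G(s)\le\min\{rs^{1/2},A_0ks^{\beta-1/2}\}$. The sum in Theorem 4 is bounded by two geometric series whose terms are at most $r(A_0k/r)^{p/2}$, where $p=1/(1-\beta)$.

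Case (ii) follows from $\Gamma_n\ge\sqrt n\,G(n)$. ∎

For the $\ell_p$-norms, $\bar\nu(s)=s^{1-1/p}$. They fall under (i) exactly when $p<2$.

## 3. Online Algorithm

We use lazy mirror descent with a regularizer $\psi$, breaking ties by a fixed rule.

> **Lazy Mirror Descent**
>
> **parameter:** $\psi:W\to\mathbb R$
>
> **input:** $z_1,\dots,z_T\in\mathbb R^d$
>
> **update rule:** $w_t\in\arg\min_{w\in W}F_t(w)$, where $F_t(w)=\psi(w)+\sum_{s<t}\langle z_s,w\rangle$

For the Winnow loss we take the subgradient $z_t=-y_tx_t$ if $\ell(x_t,y_t,w_t)>0$, and $z_t=0$ otherwise.

The usual analysis asks for strong convexity of $\psi$. We ask for less curvature on instances whose score is far above the threshold. Write $\Delta_\psi(w,w')=\psi(w)+\psi(w')-2\psi(\frac{w+w'}2)$.

**Definition 6.** A continuous function $\psi:W\to[0,H]$ is an *$(\epsilon,H)$-regularizer* if for all $w,w'\in W$ and $x\in X$,
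$$\langle|w-w'|,x\rangle\le\Delta_\psi(w,w')+\epsilon\big(1+\langle w,x\rangle/r\big).$$

**Lemma 7.** *Let $\psi$ be an $(\epsilon,H)$-regularizer. If $|z_t|\in X$ for all $t$, then for all $u\in W$,*
$$\sum_{t=1}^T\langle z_t,w_t-u\rangle\le H+\epsilon\sum_{t=1}^T\big(1+\langle w_t,|z_t|\rangle/r\big). \tag{3}$$
*If $\epsilon\le r/2$, the regret for the Winnow loss is at most $2H+6\epsilon T$.*

**Proof.** Since $F_t(w_t)\le F_t(\frac{w_t+w_{t+1}}2)$, we have $F_t(w_{t+1})-F_t(w_t)\ge\Delta_\psi(w_t,w_{t+1})$. Therefore
$$F_{t+1}(w_{t+1})-F_t(w_t)\ge\langle z_t,w_t\rangle+\Delta_\psi(w_t,w_{t+1})-\langle|w_t-w_{t+1}|,|z_t|\rangle .$$
Apply Definition 6 and sum over $t$. As $F_1\ge0$ and $F_{T+1}(w_{T+1})\le H+\sum_t\langle z_t,u\rangle$, this gives (3).

For the Winnow loss, $\langle w_t,|z_t|\rangle\le r+\ell(x_t,y_t,w_t)$ for either label. Let $L$ be the total loss of the algorithm and $L^*$ that of the best $u\in W$. By convexity and (3),
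$$L-L^*\le H+2\epsilon T+\epsilon L/r. \tag{4}$$
Since $L^*\le rT$, we get $(1-\epsilon/r)(L-L^*)\le H+3\epsilon T$. ∎

In the two constructions below, given $w,w'\in W$, we put $\bar w=(w+w')/2$ and $\tau=|w-w'|/(2\bar w)\in[0,1]^d$. We set $\tau=0$ outside the support of $\bar w$. Note that $\bar w\le w+\bar w\tau$.

### 3.1 The $\ell_p$-Norms

**Theorem 8.** *Let $\|\cdot\|$ be the $\ell_p$-norm, $1<p\le2$, and let $\Lambda=k^pr^{2-p}/(p-1)$. Then $\mathrm{Reg}_T\le12\sqrt{\Lambda T}$. If some $u\in W$ has zero loss on the sequence, the learner can guarantee at most $128\Lambda$ classification mistakes. Both guarantees use $O(d)$ time per round.*

**Proof.** Fix $0<\epsilon\le r$ and let $\psi(w)=A\|w\|_p^p$, where $A=3r^{2-p}/((p-1)\epsilon)$. Let $V=\sum_j\bar w[j]^p\tau[j]^2$. By (2), $\Delta_\psi(w,w')\ge A(p-1)V$.

For $x\in X$, Hölder's inequality gives
$$\sum_j\bar w[j]^{2-p}x[j]^2=\sum_j(\bar w[j]x[j])^{2-p}\big(x[j]^{p/(p-1)}\big)^{p-1}\le\langle\bar w,x\rangle^{2-p}\le r^{2-p}\Big(1+\frac{\langle\bar w,x\rangle}r\Big).$$
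Let $a=\langle|w-w'|,x\rangle=2\langle\bar w\tau,x\rangle$. By Cauchy–Schwarz and the AM–GM inequality,
$$a\le\frac{2r^{2-p}}\epsilon V+\frac\epsilon2\Big(1+\frac{\langle\bar w,x\rangle}r\Big)\le\frac{2r^{2-p}}\epsilon V+\frac\epsilon2\Big(1+\frac{\langle w,x\rangle}r\Big)+\frac a4 .$$
Rearranging shows that $\psi$ is an $(\epsilon,3\Lambda/\epsilon)$-regularizer.

For the regret, take $\epsilon=\sqrt{\Lambda/T}$ in Lemma 7. If this exceeds $r/2$, play $w_t=0$, which has regret at most $rT\le2\sqrt{\Lambda T}$.

For the mistake bound, take $\epsilon=1/8$ and update only on mistakes. On $M$ mistake rounds we have $L\ge M/2$ and $L^*=0$. So (4) gives $\frac7{16}M\le24\Lambda+\frac14M$.

Finally, $w_t$ is the vector $\big([-\sum_{s<t}z_s]_+/(Ap)\big)^{1/(p-1)}$, scaled down to norm $k$ if necessary. ∎

### 3.2 General Monotone Norms

We first replace the dual norm by an equivalent one that behaves well under coordinatewise rescaling.

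**Lemma 9.** *There is a continuous, monotone, positively homogeneous function $\|\cdot\|_\circ$ on $\mathbb R^d_+$ with $\|x\|_*\le\|x\|_\circ\le8\|x\|_*$ and the following property. If $a,b\in\mathbb R^d_+$ satisfy $\frac12(a^q+b^q)\le1$, then*
$$\tfrac12\big(\|ax\|_\circ^q+\|bx\|_\circ^q\big)\le\|x\|_\circ^q .$$

**Proof.** Let $B$ be the set of vectors $(\mathbb Ev^{q'})^{1/q'}$, where $v\ge0$ is a finitely supported random vector with $\|v\|\le1$. Put $\|x\|_\circ=\sup_{u\in B}\langle u,x\rangle$. Constant $v$ give $\|x\|_\circ\ge\|x\|_*$.

By (1) and induction, a maximum of $Q^i$ non-negative vectors of norm at most $1$ has norm at most $(Q/4)^i$. Proposition 3 with $K=Q$, applied in each coordinate, now shows that every $u\in B$ has $\|u\|\le4\sum_i2^{-i}=8$.

Let $u,u'\in B$, and let $\alpha,\beta\ge0$ be scalars with $\frac12(\alpha^{q'}+\beta^{q'})=1$. The vector $\tilde u=(\frac12(\alpha u)^{q'}+\frac12(\beta u')^{q'})^{1/q'}$ is in $B$, since it corresponds to a mixture. By Hölder's inequality in each coordinate,
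$$\tfrac12\big(\alpha\langle u,ax\rangle+\beta\langle u',bx\rangle\big)\le\langle\tilde u,x\rangle\le\|x\|_\circ .$$
Take the supremum over $u,u',\alpha,\beta$. ∎

Fix $n$, and let $\gamma=\Gamma_n/n$ and $\lambda=\gamma/r$. Our regularizer is the largest square function that $w$ can collect when it pays for each instance:

$$R(w)=\max_{(x_i)}\ \Big\langle w,\ \Big(\sum_ix_i^2\Big)^{1/2}-\lambda\sum_ix_i\Big\rangle-\gamma\sum_i\big(1+\|2x_i\|_\circ^q\big). \tag{5}$$

The maximum is over all finite lists in $\mathbb R^d_+$, including the empty list. On $W$, the inner product is at most a fixed multiple of $(\sum_i\|x_i\|_*^2)^{1/2}$, while the payment is at least $\gamma\sum_i\max\{1,\|x_i\|_*^2\}$. So only a compact set of lists matters. The maximum is therefore attained, and $R$ is continuous on $W$.

**Theorem 10.** *If $\gamma\le r/2$, then $256\,q\,R$ is a $(128\gamma,\ 256\,q\,\Gamma_n)$-regularizer.*

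**Proof.** We first show that $0\le R\le\Gamma_n$ on $W$. The empty list gives the lower bound. Given a list, replace each $x_i$ that has $t=\|x_i\|_*>1$ by $\lceil t^2\rceil$ copies of $x_i/\sqrt{\lceil t^2\rceil}\in X$. This leaves the square function unchanged. In the sum of Lemma 1(c), these copies contribute at most
$$2\gamma t^2(1+k/r)\le\gamma Qt^2\le\gamma(2t)^q\le\gamma\|2x_i\|_\circ^q .$$
An $x_i$ that was already in $X$ contributes $\gamma+\lambda\langle w,x_i\rangle$. All of these contributions are subtracted in (5), so $R(w)\le\Gamma_n$.

Now fix $w,w'\in W$ and $x\in X$. Let $(x_i)$ attain $R(\bar w)$, and put $S=(\sum_ix_i^2)^{1/2}$ and $g=S-\lambda\sum_ix_i$. We modify this list in three ways.

*Deleting an entry.* Let $\bar w[j]>0$ and $\xi=x_i[j]$. Setting this entry to zero does not raise the payment. So optimality implies $S[j]-\lambda\xi\ge(S[j]^2-\xi^2)^{1/2}$. Squaring gives $2\lambda\xi S[j]\le(1+\lambda^2)\xi^2$. Sum over $i$ and use $\lambda\le\frac12$ to obtain $\lambda\sum_ix_i[j]\le\frac58S[j]$. Thus
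$$g\ge\tfrac38S\quad\text{on the support of }\bar w. \tag{6}$$

*Appending an instance.* Appending $x/16$ raises the payment by at most $2\gamma$. So optimality implies
$$\big\langle\bar w,\ (S^2+(x/16)^2)^{1/2}-S\big\rangle\le2\gamma+\lambda\langle\bar w,x\rangle/16 .$$
By Cauchy–Schwarz,
$$(S^2+(x/16)^2)^{1/2}\ge S\sqrt{1-\tau^2}+\tau x/16\ge S(1-\tau^2)+\tau x/16.$$
Hence $\langle\bar w\tau,x\rangle\le16\langle\bar w\tau^2,S\rangle+32\gamma+\lambda\langle\bar w,x\rangle$. Using $\bar w\le w+\bar w\tau$ and $\lambda\le\frac12$, we get
$$\langle|w-w'|,x\rangle\le64\langle\bar w\tau^2,S\rangle+128\gamma+4\lambda\langle w,x\rangle. \tag{7}$$

*Rescaling the coordinates.* Let $\tilde w=(\frac12w^{q'}+\frac12w'^{\,q'})^{1/q'}$. Put $a=(w/\tilde w)^{q'-1}$ and $b=(w'/\tilde w)^{q'-1}$, with $a=b=0$ outside the support of $\bar w$. Then $\frac12(a^q+b^q)\le1$ and $\frac12(aw+bw')=\tilde w$.

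Use the list $(ax_i)$ for $w$ and the list $(bx_i)$ for $w'$. By Lemma 9, their average payment is at most that of $(x_i)$. Therefore
$$\tfrac12\big(R(w)+R(w')\big)\ge R(\bar w)+\langle\tilde w-\bar w,g\rangle .$$
For $z\ge0$, the quantity $(1+sz)^{1/s}$ is non-increasing in $s>0$. Together with (2) and $q'\le2$, this gives
$$\tilde w\ge\bar w\,\big(1+(q'-1)\tau^2\big)^{1/2}\ge\bar w+\frac{\bar w\tau^2}{3q}.$$
By (6), it follows that $\Delta_R(w,w')\ge\langle\bar w\tau^2,S\rangle/(4q)$. Substituting in (7) completes the proof. ∎

**Corollary 11.** *Let $\epsilon_T=512\sqrt q\,\Gamma_T/T$. If $\epsilon_T\le r/2$, there is an $(\epsilon_T,\epsilon_TT)$-regularizer. In all cases, $\mathrm{Reg}_T\le8\epsilon_TT$.*

**Proof.** If $\epsilon_T>r/2$, play $w_t=0$. Otherwise $T\ge q$ by Lemma 1(a), so $n=\lceil T/q\rceil$ satisfies $T/q\le n\le2T/q\le T$. Lemma 1(b) gives $\gamma\le\sqrt{2q}\,\Gamma_T/T$ and $q\,\Gamma_n\le2\sqrt q\,\Gamma_T$. Apply Theorem 10 and Lemma 7. ∎

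This proves the upper bound of Theorem 2. We next show that a batch learner can do nearly as well without a regularizer.

## 4. ERM Upper Bound

**Theorem 12.** *Suppose that $\epsilon_m\le r/9$. Let $\hat w$ be any minimizer over $W$ of the empirical loss on $m$ i.i.d. examples. Then*
$$\mathbb E\,\ell(\hat w)-\min_W\ell\le C\sqrt{q\ln^3(3m)}\;\frac{\Gamma_m}m .$$

Write $\epsilon=\epsilon_m$. Let $x^-=x$ if $y=-1$, and $x^-=0$ otherwise. With $b_1=r$ and $b_{-1}=r-1$,
$$\ell(x,y,w)=r\,\mathbb I[y=1]+\langle w,x^-\rangle-\min\{b_y,\langle w,x\rangle\}. \tag{8}$$
The expected excess loss is at most $\mathbb E[\ell(\hat w)-\hat\ell(\hat w)]$, and the first term of (8) contributes nothing to this expectation. We bound the contributions of the other two terms separately.

### 4.1 Convergence of the Linear Term

Let $\lambda=2\epsilon/r\le2/9$ and fix $x_1,\dots,x_m\in X$. Apply (3) with the regularizer of Corollary 11 and $z_i=-\frac12(\sigma_i-\lambda)x_i$. We have $|z_i|\le x_i$. Since $w_i$ is independent of $\sigma_i$, we also have $\mathbb E\langle z_i,w_i\rangle=(\epsilon/r)\,\mathbb E\langle w_i,x_i\rangle$. Therefore
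$$\mathbb E\max_{u\in W}\sum_i(\sigma_i-\lambda)\langle u,x_i\rangle\le4\epsilon m. \tag{9}$$

Let $A(w)$ and $\hat A(w)$ be the expected and empirical means of $\langle w,x^-\rangle$. Introduce a second sample and swap each pair of examples at random. Applying (9) to each of the two samples gives
$$\mathbb E\max_{w\in W}\big[(1-\lambda)A(w)-(1+\lambda)\hat A(w)\big]\le8\epsilon .$$
Since $\hat\ell(\hat w)\le\hat\ell(0)\le r$, (8) gives $\hat A(\hat w)\le2r$. Hence
$$\mathbb E[A(\hat w)-\hat A(\hat w)]\le\frac{8\epsilon+4\lambda r}{1-\lambda}\le21\epsilon .$$

### 4.2 Convergence of the Clipped Term

Here we follow the covering argument of Sabato et al. (2015). Let $f_w(x)=\min\{r,\langle w,x\rangle\}$ and fix $x_1,\dots,x_m\in X$. We claim that for every $T$, the functions $f_w$ have an $\ell_\infty$ cover on these points of radius $6\epsilon_T$ and size at most $(3m)^T$.

The claim is trivial if $\epsilon_T>r/2$. Otherwise fix $u\in W$ and run the algorithm with an $(\epsilon_T,\epsilon_TT)$-regularizer. As long as some $i$ has $|f_{w_t}(x_i)-f_u(x_i)|>6\epsilon_T$, supply $z_t=\pm x_i$, with the sign that makes $e_t=\langle z_t,w_t-u\rangle$ positive.

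Then $e_t>6\epsilon_T$. One of the two scores is below $r$, so $\langle w_t,x_i\rangle\le r+e_t$. If $T$ updates occurred, (3) would give $\sum_te_t\le3\epsilon_TT+\frac12\sum_te_t$, a contradiction. The final iterate is thus determined by fewer than $T$ choices of an index and a sign, which proves the claim.

By Lemma 1, $\epsilon_T\le\epsilon\sqrt{2m/T}$ for $T\le m$, and $m\epsilon^2\ge r^2$. For $9\epsilon\le\delta\le r$, take $T=\lceil72m\epsilon^2/\delta^2\rceil\le m$. The covering number at radius $\delta$ then satisfies $\ln N(\delta)\le73m\epsilon^2\ln(3m)/\delta^2$. The same bound holds for the last term of (8), which is a 1-Lipschitz function of $f_w(x)$.

By symmetrization and Dudley's bound (Srebro et al., 2010, Lemma A.3), the expected uniform deviation of that term is at most
$$C\Big(\epsilon+\frac1{\sqrt m}\int_{9\epsilon}^r\sqrt{\ln N(\delta)}\,d\delta\Big)\le C\epsilon\ln^{3/2}(3m).$$
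Adding the bound of Section 4.1 proves Theorem 12. ∎

## 5. Lower Bounds

We first prove the lower bound of Theorem 2. We then show that Theorem 8 is tight, and finally compare online and batch learning.

### 5.1 Learning Rate Lower Bound

For a list $x_1,\dots,x_n\in X$, let $U=\{w\in W:\sum_i\langle w,x_i\rangle\le rn\}$. Define the localized Rademacher complexity
$$\mathcal R_n=\max_{x_1,\dots,x_n\in X}\ \mathbb E\max_{w\in U}\sum_i\sigma_i\langle w,x_i\rangle .$$
It is non-decreasing in $n$ and is at most $rn$. Since $d$ is finite, $\mathcal R_n/n\to0$. Khintchine's inequality gives
$$\mathcal R_n\ge\Gamma_n/\sqrt8,\qquad\mathcal R_{Kn}\ge\sqrt{K/2}\;\mathcal R_n\quad(K\in\mathbb N). \tag{10}$$
For the first bound, take $w$ and a list attaining $\Gamma_n$, and keep only the coordinates of $w$ where $\sum_i\sigma_ix_i$ is positive. For the second, repeat each instance $K$ times, and apply Jensen's inequality to the magnitudes of the sums of $K$ signs.

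**Theorem 13.** *For every monotone norm and every $m$, $\ \mathrm{Exc}_m\ge c\,\mathcal R_m/m$.*

The construction places all the uncertainty in the negative examples. A single positive example cancels their mean, and a common shift keeps the comparators in the region where the loss is linear.

**Proof.** Assume first that $\mathcal R_m\le rm/4$. Let $n=Km$, where $K$ is a universal constant chosen below. Let $x_1,\dots,x_n$ attain $\mathcal R_n$, with mean $\bar x\ne0$. Put
$$x_0=\bar x\cdot\max\Big\{1,\frac{4r}{k\|\bar x\|_*}\Big\}\in X.$$
Then $x_0\ge\bar x$, every $w\in U$ has $\langle w,x_0\rangle\le4r$, and some $w_0\in W$ has $\langle w_0,x_0\rangle=4r$. Let $a_i=(x_0+x_i)/2$. The mean $\bar a$ of these instances satisfies $\bar a\le x_0$.

For $\sigma\in\{\pm1\}^n$, define a distribution $D_\sigma$ as follows. With probability $\frac23$ the example is $(\bar a/4,1)$. Otherwise draw $i$ uniformly, and output $(a_i,-1)$ with probability $\frac12-\frac{\sigma_i}4$ and $(0,-1)$ with the remaining probability.

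The example $(0,-1)$ has zero loss. Dropping the positive parts from the other losses shows that for every $v\in W$,
$$\ell(v)\ge\kappa_\sigma-\frac1{12n}\sum_i\sigma_i\langle v,a_i\rangle, \tag{11}$$
where $\kappa_\sigma$ does not depend on $v$. Equality holds for $u=(w_0+w)/2$ with $w\in U$, because $\langle u,a_i\rangle\ge r$ and $\langle u,\bar a/4\rangle\le r$. We draw $\sigma$ uniformly, and estimate the sum in (11) for the best such $u$ and for the learner.

*The comparator.* Let
$$A=\mathbb E\max_{w\in U}\sum_i\sigma_i\langle w,x_0+x_i\rangle,\qquad B=\mathbb E\max_{w\in U}\ \langle w,x_0\rangle\sum_i\sigma_i .$$
By symmetry of the signs, $\mathcal R_n\le A+B$. Conditioning on $\sum_i\sigma_i$ and applying Jensen's inequality gives
$$A\ge\mathbb E\max_{w\in U}\ \langle w,x_0+\bar x\rangle\sum_i\sigma_i\ge B,$$
where the last step uses $0\in U$. So the expected sum for the best $u$ is $A/4\ge\mathcal R_n/8$.

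*The learner.* Under every $D_\sigma$ we have $\ell(v)\ge(\langle v,\bar a\rangle-r)/12$ and $\ell(0)\le r$. We may therefore assume that the output lies in $V=\{v\in W:\langle v,\bar a\rangle\le13r\}$.

Draw a uniform index $i_t$ for each of the $m$ examples, whether or not it is used. Given these indices and their signs, the remaining signs are independent of the output. Adding independent centered terms for repeated indices can only increase an expected maximum. Hence the learner's expected sum is at most
$$J=\mathbb E\max_{v\in V}\sum_{t=1}^m\sigma'_t\langle v,a_{i_t}\rangle,$$
where the $\sigma'_t$ are fresh signs.

Let $Z=\max_{v\in V}\sum_t\langle v,a_{i_t}\rangle$. By symmetrization, $\mathbb EZ\le13rm+2J$. For fixed indices and $v\in V$, the vector $v/(1+Z/(rm))$ satisfies the constraint in the definition of $\mathcal R_m$. Thus
$$J\le\mathcal R_m\Big(1+\frac{\mathbb EZ}{rm}\Big)\le14\mathcal R_m+\frac J2,$$
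and $J\le28\mathcal R_m$.

By (10) and (11), the expected excess loss is at least
$$\frac1{12Km}\Big(\frac{\sqrt{K/2}}8-28\Big)\mathcal R_m .$$
Taking $K=2\cdot232^2$ proves the claim in this case.

If $\mathcal R_m>rm/4$, let $m'$ be the first integer above $m$ with $\mathcal R_{m'}\le rm'/4$. Then $\mathcal R_{m'}\ge\mathcal R_{m'-1}\ge rm'/8$. So $\mathrm{Exc}_m\ge\mathrm{Exc}_{m'}\ge cr\ge c\,\mathcal R_m/m$. ∎

Together with (10), this completes the proof of Theorem 2.

### 5.2 Lower Bound for the $\ell_p$-Norms

**Theorem 14.** *In the setting of Theorem 8, let $d$ be large enough in terms of $p,k,\theta$. Every deterministic online classifier can be forced to make $\Lambda/16$ mistakes on a sequence where some $u\in W$ has zero loss. For $m\ge\Lambda$, every learner, proper or not, has expected excess loss at least $c\sqrt{\Lambda/m}$ on some distribution.*

We use disjoint blocks, as Sabato et al. (2015) do. Within a block we use Riesz products in place of Hadamard matrices, which supplies the factor $1/(p-1)$.

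**Proof.** Let $b=\lceil2\theta^2/(p-1)\rceil$ and $\beta=1/(2\theta)\le1$. Index the coordinates of one block by $\omega\in\{\pm1\}^b$. For $i\le b$ and $y\in\{\pm1\}^b$, define
$$x_i[\omega]=2^{-b(1-1/p)}\,\mathbb I[\omega_i=1],\qquad w_y[\omega]=2\theta\cdot2^{-b/p}\prod_{j=1}^b(1+\beta y_j\omega_j).$$
Then $x_i\in X$ and $\langle w_y,x_i\rangle=\theta+y_i/2$. Since $(1\pm\beta)^p\le(1\pm\beta)(1\pm(p-1)\beta)$,
$$\|w_y\|_p^p\le(2\theta)^p\big(1+(p-1)\beta^2\big)^b\le(2\theta)^p\,p\sqrt e\le(4\theta)^p .$$

Take $\lfloor(k/(4\theta))^p\rfloor\ge1$ disjoint blocks. As $\theta\ge r/2$, this yields $n\ge\Lambda/16$ instances on which $W$ realizes every pattern of scores $\theta\pm\frac12$. The mistake bound follows.

On these instances, the Winnow loss of each such weight vector equals its zero-one loss. A real prediction $f$, made in place of $\langle w,x\rangle-\theta$, defines a randomized classifier that outputs $1$ with probability $\frac12+f$ clipped to $[0,1]$. The error of this classifier is at most the Winnow loss of $f$. On $n$ shattered points, every learner has expected excess zero-one loss at least $c\min\{1,\sqrt{n/m}\}$ for some distribution (Anthony and Bartlett, 1999, Chapter 5). This gives the second claim. ∎

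### 5.3 The Gap between Online and Batch Learning

Let $m(\epsilon)$ be the least $m\ge1$ with $\mathrm{Exc}_m\le\epsilon$. Let $T(\epsilon)$ be the least $T\ge1$ with $\mathrm{Reg}_T\le\epsilon T$.

**Theorem 15.** *For every monotone norm and every $\epsilon>0$, we have $T(C\epsilon)\le4\,m(\epsilon)^2$.*

The reason is that batch learners also pay for $q$, although not necessarily as a factor.

**Lemma 16.** *If $m\le q-3$, then $\mathrm{Exc}_m\ge c_1r$ for a universal constant $c_1>0$.*

**Proof.** By Theorem 13, it suffices to show that $\mathcal R_m\ge rm/4$. If $Q=\lceil4k/r\rceil$, then $m\le Q/8\le k/r$. In that case use one instance with $\langle w,x_1\rangle=rm$, and let the others be zero.

Otherwise $Q=d_{\rm eff}\ge16$, and (1) fails for $n=Q-1$. So there are $n$ disjointly supported vectors $w_l\ge0$ of norm at most $1$, and an $x\in X$, with $\sum_l\langle w_l,x\rangle>n/4$. At least $n/7\ge Q/8\ge2^m$ of these vectors have $\langle w_l,x\rangle\ge\frac18$.

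Index $2^m$ of them by $\sigma\in\{\pm1\}^m$, and rescale them so that $\langle w_\sigma,x\rangle=r/2$. Their norms are then at most $4r\le k$. Let $x_i$ be the restriction of $x$ to the supports of those $w_\sigma$ with $\sigma_i=1$. Then $w_\sigma\in U$ and $\mathbb E\sum_i\sigma_i\langle w_\sigma,x_i\rangle=rm/4$. ∎

**Proof of Theorem 15.** If $\epsilon\ge c_1r$, play $w_1=0$. Otherwise let $n=m(\epsilon)$. Lemma 16 gives $\lceil q\rceil\le n+3\le4n$, and Theorem 2 gives $\gamma=\Gamma_n/n\le\epsilon/c$.

Take $T=\lceil q\rceil n\le4n^2$. If $128\gamma\le r/2$, then Theorem 10 and Lemma 7 bound the regret by $512\,q\,\Gamma_n+768\gamma T\le1280\gamma T$. If not, playing $w_t=0$ has regret at most $rT\le256\gamma T$. ∎

The square cannot be improved, even at the threshold of disjunctions.

**Theorem 17.** *Let $\theta=\frac12$ and $k=4$. For every integer $h\ge2$ there is a monotone norm with*
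$$\mathrm{Reg}_T\ge T/2\quad\text{for }T\le h^2,\qquad\mathrm{Exc}_m\le C\sqrt{h/m}\quad\text{for }m\le2^h .$$

**Proof.** The coordinates are the non-root nodes of a complete $2^h$-ary tree of depth $h$. A *flow* $\pi$ is a distribution over root-to-leaf paths, and $\pi[v]$ is the probability that the path visits $v$. With $\alpha=1/h$, let
$$\|x\|_*=\max_\pi\ \langle\pi^{1-\alpha},|x|\rangle ,$$
and let $\|\cdot\|$ be its dual. The indicator of a path has $\|\cdot\|\le1$. The indicator of a set of siblings has $\|\cdot\|_*\le(2^h)^\alpha=2$.

*Online.* The adversary descends the tree, choosing each child by a binary search of $h$ rounds. In each round it presents $\frac12$ times the indicator of half of the remaining children, with a uniformly random label. It keeps that half if the label is $1$, and the other half otherwise. This can continue for $h^2$ rounds. Twice the indicator of a consistent path has zero loss, while the learner's expected loss is at least $\frac12$ per round.

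*Batch.* By symmetrization and contraction, it suffices to show that for $m\le2^h$ and all $x_1,\dots,x_m\in X$,
$$\mathbb E\Big\|\sum_i\sigma_ix_i\Big\|_*\le C\sqrt{hm}. \tag{12}$$

Let the flow $\pi_i$ attain $\|x_i\|_*$. Moving $\pi_i$ toward a path $P$ cannot increase the objective. Differentiating shows that $\pi_i[v]>0$ wherever $x_i[v]>0$, and that
$$\sum_{v\in P}x_i[v]/\pi_i[v]^\alpha\le\|x_i\|_*\le1,$$
with the convention $0/0=0$. Let $\rho=\frac1m\sum_i\pi_i$ and $a_i=x_i/\rho^\alpha$. Since $m^\alpha\le2$, each $a_i$ sums to at most $2$ along every path.

Let $Y=|\sum_i\sigma_ia_i|$ and $Y(P)=\sum_{v\in P}Y[v]$. By Cauchy–Schwarz,
$$\mathbb E\,Y(P)\le\Big(h\sum_i\sum_{v\in P}a_i[v]^2\Big)^{1/2}\le2\sqrt{hm}.$$
Flipping one sign changes $Y(P)$ by at most $4$. With $t=\sqrt{h/m}$, the bounded differences inequality gives $\ln\mathbb E\,e^{tY(P)}\le2t\sqrt{hm}+2mt^2=4h$. So the random variable $M=\ln\mathbb E_{P\sim\rho}\,e^{tY(P)}\ge0$ has $\mathbb EM\le4h$.

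For any flow $\pi$ and any $K\ge1$, there is a flow $\pi'$ with $\min\{\pi,K\rho\}\le\pi'\le K\rho$. It can be built from the root down. At each node, the lower bounds of the children add up to at most the node's lower bound, and their upper bounds add up to its upper bound. By Jensen's inequality,
$$\langle\min\{\pi,K\rho\},Y\rangle\le\mathbb E_{P\sim\pi'}Y(P)\le\frac{\ln K+M}t .$$
In the same way, $\langle\rho,Y\rangle\le M/t$.

Considering the size of $\pi/\rho$ in each coordinate shows that
$$\pi^{1-\alpha}\rho^\alpha\le\rho+\sum_{j\ge1}e^{1-j}\min\{\pi,e^{jh}\rho\}.$$
Therefore
$$\Big\|\sum_i\sigma_ix_i\Big\|_*=\max_\pi\ \langle\pi^{1-\alpha}\rho^\alpha,Y\rangle\le\frac{C(h+M)}t .$$
Taking expectations gives (12). ∎

For any fixed $\epsilon<\frac12$ and large $h$, these norms have $m(\epsilon)=O(h/\epsilon^2)$ and $T(\epsilon)>h^2$. Lemma 16 also shows that $q\le Ch$. At $T=h^2$ we therefore have $\mathrm{Reg}_T\ge c\sqrt q\cdot T\cdot\mathrm{Exc}_T$. So the first and last inequalities of Theorem 2 are tight, up to constants, for the same norm and the same $T$.

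## References

M. Anthony and P. L. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

Y. Ashlagi, R. Livni, S. Moran, and T. Waknine. Margin in abstract spaces. arXiv:2603.07221, 2026.

J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *Journal of Machine Learning Research*, 12:2121–2159, 2011.

C. Gentile. The robustness of the p-norm algorithms. *Machine Learning*, 53:265–299, 2003.

A. J. Grove, N. Littlestone, and D. Schuurmans. General convergence results for linear discriminant updates. *Machine Learning*, 43:173–210, 2001.

G. Ivanov, A. Jung, and M. Naszódi. The VC dimension of partial concept classes via Radon's theorem. arXiv:2607.10751, 2026.

R. C. James. Nonreflexive spaces of type 2. *Israel Journal of Mathematics*, 30:1–13, 1978.

S. M. Kakade, K. Sridharan, and A. Tewari. On the complexity of linear prediction: Risk bounds, margin bounds, and regularization. In *NIPS*, 2009.

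D. Levy and J. Duchi. Necessary and sufficient geometries for gradient methods. In *NeurIPS*, 2019.

J. Lindenstrauss and L. Tzafriri. *Classical Banach Spaces II: Function Spaces*. Springer, 1979.

N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

M. Molinaro. Online and random-order load balancing simultaneously. In *SODA*, 2017.

G. Pisier. Martingales with values in uniformly convex spaces. *Israel Journal of Mathematics*, 20:326–350, 1975.

S. Sabato, S. Shalev-Shwartz, N. Srebro, D. Hsu, and T. Zhang. Learning sparse low-threshold linear classifiers. *Journal of Machine Learning Research*, 16:1275–1304, 2015.

S. Shalev-Shwartz. Online learning and online convex optimization. *Foundations and Trends in Machine Learning*, 4(2):107–194, 2012.

N. Srebro, K. Sridharan, and A. Tewari. Smoothness, low noise and fast rates. arXiv:1009.3896, 2010.

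N. Srebro, K. Sridharan, and A. Tewari. On the universality of online mirror descent. In *NIPS*, 2011.

S. J. Szarek. On the best constants in the Khinchin inequality. *Studia Mathematica*, 58(2):197–208, 1976.

T. Zhang. Covering number bounds of certain regularized linear function classes. *Journal of Machine Learning Research*, 2:527–550, 2002.
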